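# The High-Accuracy Limit of Geometric Resetting for Fixed-Step PDHG in Linear Programming

Claude

*Autonomous unpublished manuscript*

## Abstract

Koubaa and Mareček showed that random restarts bring no asymptotic gain to a method whose iteration count obeys a two-sided linear-rate bound. We determine what happens without that assumption for the primal-dual hybrid gradient method (PDHG) with fixed steps. We allow any solvable linear programme, with restart points drawn independently from a finite mixture of bounded densities on polytopes.

As the tolerance $\varepsilon$ tends to zero, the best speed-up from a constant restart probability either converges or is asymptotic to a positive multiple of $\log(1/\varepsilon)$. Logarithmic growth occurs on a programme with three variables, and arbitrarily large limits occur on non-degenerate programmes with two. For almost every cost, right-hand side and pair of step sizes, however, either the iteration count stays bounded or every constant restart probability is strictly harmful at all small tolerances.

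We also prove a lower bound for all state-dependent restart policies. A threshold rule whose parameters depend only on $\varepsilon$ meets it up to $o(\log(1/\varepsilon))$ iterations. Rules that restart with certainty above a threshold can miss it by an arbitrarily large factor.

## 1 Introduction

PDHG (Chambolle and Pock, 2011) is the iteration at the core of the solver PDLP (Applegate et al., 2021). On a solvable linear programme it converges linearly, both in its plain form (Lu and Yang, 2023) and with suitable restarts to the average iterate (Applegate et al., 2023). These guarantees bound the iteration count from above. Whether a run should be abandoned for a random point depends on something else: how much the count varies with the starting point.

Koubaa and Mareček (2026) studied this question through the theory of stochastic resetting. Two of their conclusions are conditional. Their Corollary 4 says that the gain from a constant restart probability disappears at high accuracy, provided that all restart points obey matching upper and lower linear-rate bounds. Their Theorem 4 says that a threshold policy is optimal, provided that the progress of the method is a stochastically monotone Markov chain. Neither hypothesis is established for PDHG.

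We ask how much restarting can gain when both hypotheses are dropped. For fixed steps and the restart laws of Section 4.1, our results are as follows.

1. *The possible gains.* The best speed-up from a constant restart probability either converges or grows like $\log(1/\varepsilon)$. We characterise both cases (Theorem 3).
2. *Matching examples.* Logarithmic growth and arbitrarily large limits both occur under uniform restarts (Theorem 1). The iteration count divided by $\log(1/\varepsilon)$ has a finitely supported limit law (Theorem 2), and every such law occurs (Proposition 1).
3. *A lower bound for generic programmes.* For almost all data and step sizes, unless the count stays bounded, every constant restart probability increases its expectation once $\varepsilon$ is small (Theorem 4).
4. *State-dependent policies.* We determine the least possible expected count up to $o(\log(1/\varepsilon))$, and attain it by a threshold rule with a small restart probability (Theorem 5). Restarting with certainty above the threshold can be worse by an arbitrarily large factor (Proposition 2).

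### 1.1 A motivating example: a wall and a mirror

Suppose that exchanging two variables and two constraints leaves a programme unchanged. PDHG then maps symmetric points to symmetric points. If its slowest mode is antisymmetric, a symmetric run never excites that mode.

A uniformly drawn point is symmetric with probability zero. However, the projections can send both members of each pair to the same bound. The run then becomes exactly symmetric with positive probability, and restarting waits for this event.

Let $T_p(\varepsilon)$ be the expected number of iterations needed to reach tolerance $\varepsilon$ when each iteration is followed, with probability $p$, by a fresh draw from a law $\mu$. The starting point is also drawn from $\mu$. The best speed-up is
$$S(\varepsilon):=\frac{T_0(\varepsilon)}{\inf_{0<p<1}T_p(\varepsilon)} .$$

**Theorem 1 (Wall and mirror).** *Run plain PDHG with steps $\tau,\sigma$, and stop when the relative KKT score of the iterate is at most $\varepsilon$.*

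*(i) Take $\tau=\sigma=\frac14$, the uniform law on $[0,1]^6$ for the primal-dual pair, and the programme*
$$\min x_3\quad\text{s.t.}\quad x_1-x_2+x_3\ge0,\quad -x_1+x_2+x_3\ge0,\quad -x_1-x_2\ge-1,\quad x\ge0. \tag{1}$$
*As $\varepsilon\downarrow0$, $T_0(\varepsilon)/\log(1/\varepsilon)$ has a positive limit, while $T_p(\varepsilon)$ stays bounded for each fixed $p\in(0,1)$.*

*(ii) For $\kappa>1$, take $\tau=\sigma=\frac12$, the uniform law on $[0,5]^4$, and the programme*
$$\min x_1+x_2\quad\text{s.t.}\quad \frac12\begin{pmatrix}1+\kappa^{-1}&1-\kappa^{-1}\\1-\kappa^{-1}&1+\kappa^{-1}\end{pmatrix}x\ge\begin{pmatrix}1\\1\end{pmatrix},\quad 0\le x\le5. \tag{2}$$
*The primal-dual solution is unique and strictly complementary. The limit of $S(\varepsilon)$ exists and lies in $[\kappa^2/C,\,C\kappa^2]$ for an absolute constant $C$.*

The proof is in Appendix D. Section 4.3 shows that neither order of growth can be exceeded.

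## 2 Related work

Restarts of randomised algorithms were analysed by Luby, Sinclair and Zuckerman (1993), and restarts of diffusions by Evans and Majumdar (2011). Reuveni (2016) gives the mean completion time under Poissonian restart, and Bonomo and Pal (2021) give its discrete counterpart. These formulae take the restart-free running time as an input. We determine which inputs PDHG can produce at high accuracy.

The closest work is Koubaa and Mareček (2026), whose model and mean-residual-life identity we use. Their example gains by placing restart mass on a bound, which skips a plateau whose length does not depend on $\varepsilon$. In Theorem 1 the restart law has a density, and the gain persists as $\varepsilon\downarrow0$ on a fixed programme.

Our proofs rest on active-set identification. Lu and Yang (2023) and Díaz et al. (2026) show that the strictly complementary indices are identified even on degenerate problems. Liu and Lu (2024) describe the spiral that PDHG follows while its active set is fixed. Liu, Lu and Ge (2026) prove, by generating functions, that each trajectory of plain PDHG on a standard-form programme also identifies its degenerate indices. They deduce an upper bound on the local rate.

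The identification bound in their Corollary 7 depends on a margin at the limit point, which need not be bounded away from zero on the support of $\mu$. Appendix A therefore combines a version of their argument with compactness, and extends it to long averaging periods. To our knowledge, the results on restarting listed above are new.

## 3 Setting

We minimise $c^\top x$ over a box $X$, subject to $Kx\ge q$ with equality in some specified rows. The sides of $X$ may be infinite, and we assume that none is a single point. Let $Y$ be the set of dual vectors that are non-negative on the inequality rows, and put $Z=X\times Y$. We assume that the set $Z^\star$ of primal-dual solutions is non-empty.

For fixed $\tau,\sigma>0$ with $\tau\sigma\|K\|_2^2<1$, the PDHG map $\Psi(x,y)=(x^+,y^+)$ is
$$x^+=\operatorname{proj}_X\bigl(x-\tau(c-K^\top y)\bigr),\qquad y^+=\operatorname{proj}_Y\bigl(y+\sigma(q-K(2x^+-x))\bigr).$$
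Define
$$P=\begin{pmatrix}I/\tau&K^\top\\K&I/\sigma\end{pmatrix},\qquad M=\begin{pmatrix}0&-K^\top\\K&0\end{pmatrix},\qquad F(z)=Mz+\begin{pmatrix}c\\-q\end{pmatrix}.$$
The matrix $P$ is positive definite. We write $\|z\|^2=z^\top Pz$, measure distances in this norm, and write $|z|$ for the Euclidean norm.

The point $z^+=\Psi z$ is the unique point of $Z$ for which
$$\nu:=F(z^+)+P(z^+-z) \tag{3}$$
is non-negative at lower bounds, non-positive at upper bounds, and zero in all other coordinates. Here $\nu_j=0$ means that the projection leaves coordinate $j$ unchanged. This is the proximal form of PDHG (He and Yuan, 2012). It shows that $\Psi$ is firmly non-expansive, with fixed-point set $Z^\star$.

The base method iterates
$$\Theta:=\frac1L\sum_{i=1}^L\Psi^i,\qquad z^k:=\Theta^kz .$$
For $L=1$ this is plain PDHG. For $L>1$ it is PDHG restarted to its average every $L$ steps, and we count one period as one iteration. The map $\Theta$ is non-expansive, and
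$$\|\Theta z-z^\star\|^2\le\|z-z^\star\|^2-\|z-\Psi z\|^2\qquad(z^\star\in Z^\star).$$
Consequently $z^k$ converges to some $z^\infty\in Z^\star$, its distance to $Z^\star$ is non-increasing, and
$$\operatorname{dist}(z^k,Z^\star)\le\|z^k-z^\infty\|\le2\operatorname{dist}(z^k,Z^\star). \tag{4}$$

We use the score and progress variable of Koubaa and Mareček (2026). The score $s(z)$ adds the relative primal residual, dual residual and gap of PDLP. The progress variable is $R(z)=|x^+-x|^2/\tau+|y^+-y|^2/\sigma$. On each bounded subset of $Z$,
$$s(z)\asymp\sqrt{R(z)}\asymp\operatorname{dist}(z,Z^\star), \tag{5}$$
where $\asymp$ denotes bounds in both directions up to constants.

To see this, note that $s$ and $\sqrt R$ are each comparable to a continuous piecewise affine function whose zero set in $Z$ is $Z^\star$. Such a function is Lipschitz. On each bounded piece it is either bounded away from zero or satisfies the error bound of Hoffman (1952). No other property of $s$ is used.

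## 4 Geometric restarting: the high-accuracy limit

### 4.1 Standing assumptions

The following assumptions hold throughout Sections 4 and 5.

**Assumption 1 (Base method).** Either $L=1$ or $L\ge L_0$, where the constant $L_0$ of Appendix A depends only on $K,\tau,\sigma$.

**Assumption 2 (Restart law).** The starting point and the restart points are independent draws from a law $\mu$ that does not depend on $\varepsilon$. It is a finite mixture of laws, each with a bounded density with respect to volume on a polytope in $Z$. The polytopes may have any dimension, including zero.

This covers finitely supported laws, uniform laws on boxes, and uniform primal points with the dual set to zero.

Put $\ell=\log(1/\varepsilon)>0$ and $N=\min\{k\ge1:s(z^k)\le\varepsilon\}$ for $z\sim\mu$. Restarts themselves are not charged. Then $T_0=\mathbb E N$, and the renewal formula (Bonomo and Pal, 2021; Koubaa and Mareček, 2026, Theorem 2) reads
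$$T_p=\frac{\mathbb E\sum_{k=0}^{N-1}(1-p)^k}{\psi}=\frac{1-(1-p)\psi}{p\,\psi},\qquad \psi:=\mathbb E(1-p)^{N-1}. \tag{6}$$

### 4.2 The restart-free count

Let $J$ be the set of coordinates $j$ such that $F_j$ vanishes on all of $Z^\star$. Let $K_J$ be the submatrix of $K$ whose columns and rows are the primal and dual indices in $J$. Denote its positive singular values by $\omega_1,\dots,\omega_r$, with $r=0$ allowed. To each such value $\omega$ associate
$$\zeta=1-\tau\sigma\omega^2+\mathrm i\,\omega\sqrt{\tau\sigma(1-\tau\sigma\omega^2)},\qquad \gamma(\omega)=\Bigl|\frac1L\sum_{j=1}^L\zeta^j\Bigr|,\qquad\lambda(\omega)=\frac1{\log(1/\gamma(\omega))}.$$
Since $0<|\zeta|<1$, we have $0<\gamma(\omega)<1$. For plain PDHG, $\lambda(\omega)=-2/\log(1-\tau\sigma\omega^2)$.

**Theorem 2 (A random time constant).** *There are a constant $C_0$ and measurable functions*
$$\Lambda(z)\in\{0,\lambda(\omega_1),\dots,\lambda(\omega_r)\},\qquad \Xi(z)\ge0,$$
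*all independent of $\varepsilon$, with $\mathbb P[\Xi>t]\le C_0e^{-t/C_0}$, such that on the support of $\mu$*
$$\Lambda\ell-\Xi\le N\le\Lambda\ell+C_0. \tag{7}$$
*More generally, for $f\in\{s,\sqrt R\}$ and every $\theta\ge0$,*
$$f(z^k)>e^{-\theta}\ \text{ if }k<\Lambda\theta-\Xi,\qquad f(z^k)\le e^{-\theta}\ \text{ if }k\ge\Lambda\theta+C_0. \tag{8}$$

The proof (Appendix B) shows that, after a common number of iterations, all runs follow one linear recursion. The *time constant* $\Lambda$ records the slowest mode that a run has excited.

By (8), $\Lambda(z)$ is determined by the trajectory and does not depend on $\mu$. It is zero exactly when the run reaches an exact solution. We write $\lambda_-$ and $\lambda_+$ for the least and greatest values that $\Lambda$ takes with positive probability.

### 4.3 The size of the gain

**Theorem 3 (Dichotomy).** *As $\varepsilon\downarrow0$:*

*(i) If $0<\mathbb P[\Lambda=0]<1$, then $T_p$ stays bounded for each fixed $p\in(0,1)$, and $S(\varepsilon)/\log(1/\varepsilon)$ has a positive finite limit.*

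*(ii) Otherwise $S(\varepsilon)$ has a finite limit. If $\Lambda>0$ almost surely, this limit is*
$$\frac{\mathbb E\Lambda}{\inf_{a>0}H(a)}\le\frac{\mathbb E\Lambda}{\lambda_-},\qquad\text{where}\quad H(a):=\frac{1-\mathbb Ee^{-a\Lambda}}{a\,\mathbb Ee^{-a\Lambda}}. \tag{9}$$

The proof is in Appendix C. The function $H$ is the mean completion time of $\Lambda$ under Poissonian restart (Reuveni, 2016), and the rate $a$ corresponds to $p=a/\ell$.

For plain PDHG, put $\kappa=\max_i\omega_i/\min_i\omega_i$. The inequalities $t\le-\log(1-t)\le t/(1-t)$ bound (9) by $\kappa^2/(1-\tau\sigma\|K\|_2^2)$. Both parts of Theorem 1 therefore have the largest possible order. Moreover, finite support is the only general restriction on the law of $\Lambda$.

**Proposition 1 (Every finite law occurs).** *For every finitely supported probability law on $[0,\infty)$, there are a linear programme and a full-dimensional box such that $\Lambda$ has this law for plain PDHG with $\tau=\sigma=\frac14$ and $\mu$ uniform on the box.*

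The proof (Appendix D) uses independent rescaled copies of (1).

**Remark 1 (The objective must be linear).** Consider $\min\{x^2/2:x=0,\ x\ge0\}$. With a proximal primal step, $\tau=1$ and $\sigma=\frac12$, PDHG is
$$x^+=\tfrac12\max\{x+y,0\},\qquad y^+=y-x^++\tfrac12x.$$
Draw $(x^0,y^0)$ uniformly from $[0,1]\times[-1,0]$. Induction gives $y^k\le0$ and $x^k=2^{-k}\max\{x^0-k|y^0|,0\}$, which is the Euclidean distance to the solution set. If we stop when $x^k\le\varepsilon$, then
$$\mathbb P[N>k]=\frac{\max\{1-2^k\varepsilon,0\}^2}{2k}\qquad(k\ge1).$$
Thus $T_0=\frac12\log\ell+O(1)$. Since $\mathbb P[N=1]\ge\frac12$, formula (6) gives $1\le T_p\le2/p$. The speed-up has order $\log\log(1/\varepsilon)$, which Theorem 3 excludes for linear programmes.

### 4.4 Generic programmes

The programmes of Theorem 1 have an exact symmetry. The next result shows that their behaviour is confined to a null set of parameters.

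**Theorem 4 (Restarting generically hurts).**

*(i) If $\Lambda$ is almost surely a positive constant, there is $\varepsilon_0>0$ such that*
$$T_p(\varepsilon)>T_0(\varepsilon)\qquad\text{for all }\varepsilon<\varepsilon_0\text{ and all }p\in(0,1).$$

*(ii) Fix $K$, $Z$, $L$ and $\mu$. For Lebesgue-almost every $(c,q,\tau,\sigma)$ satisfying our assumptions, either $r=0$ and $N\le C_0$ at every tolerance, or $\Lambda=\max_i\lambda(\omega_i)$ almost surely and (i) applies.*

The proof is in Appendix C. Corollary 4 of Koubaa and Mareček (2026) assumes a two-sided rate bound, and concludes that $S(\varepsilon)\to1$ and that small probabilities hurt. In the generic case with $r>0$, no rate bound is needed, $S(\varepsilon)$ eventually equals one, and all probabilities hurt.

## 5 State-dependent restarting: threshold policies

A *policy* decides after each iteration whether to restart from $\mu$. It may use the whole history, the programme, the tolerance and additional randomness. Write $T_\pi$ for its expected iteration count.

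The threshold policy $\pi(p,\beta)$ acts at each iterate $z^k$, $k\ge1$, that fails the stopping test. It restarts with probability $p$ if $R(z^k)>\beta$, and continues otherwise.

**Theorem 5 (A lower bound and a threshold rule that meets it).** *There is a constant $C$, independent of $\varepsilon$, such that every policy satisfies*
$$T_\pi\ge\lambda_-\ell-C.$$
*The policy $\pi(p,\beta)$ with*
$$p=1-e^{-\sqrt{(\log\ell)/\ell}},\qquad\beta=e^{-2\sqrt\ell} \tag{10}$$
*satisfies $T_\pi=\lambda_-\ell+o(\ell)$ as $\varepsilon\downarrow0$.*

The proof is in Appendix E. Slow runs spend longer above the threshold, so they are less likely to survive. The choice (10) selects the fastest runs at a total cost of $o(\ell)$, without any information about the programme. When $\lambda_->0$, the best state-dependent speed-up therefore tends to $\mathbb E\Lambda/\lambda_-$.

In the reduced model of Koubaa and Mareček (2026, Theorem 4), an optimal policy uses the largest admissible probability above the threshold. If all probabilities are admissible, that probability is one. This conclusion does not carry over to PDHG, even among policies that depend only on $R$.

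**Proposition 2 (Certain restarts can be far from optimal).** *In the setting of Theorem 1(ii), the rule (10) has $\lim T_\pi/\ell<7$. In contrast, for an absolute constant $C$,*
$$\liminf_{\varepsilon\downarrow0}\ \inf_{\beta\in[0,\infty]}\frac{T_{\pi(1,\beta)}}{\ell}\ge\frac{\kappa^2}{C},$$
*whichever action is taken at $R=\beta$.*

The proof is in Appendix E. In this example a run becomes fast by hitting a bound, where $R$ is large. A low threshold enforced with certainty discards all such runs.

## 6 Conclusion

For fixed-step PDHG with the restart laws considered here, the value of restarting at high accuracy is governed by a random time constant with finitely many values. Generically it takes a single value, and restarting does not change the coefficient of $\log(1/\varepsilon)$. When projections remove a slow mode with positive probability, restarting can reduce that coefficient, even to zero.

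The results are asymptotic, and we give no estimate of how small $\varepsilon$ must be. They do not cover adaptive steps or periods, the periods $1<L<L_0$, a stopping test on the average of the entire run, or trajectory-dependent restart laws such as snapping.

## Appendix A. A common identification time

In the appendices, $C$ may change from line to line. It may depend on the programme, the base method and $\mu$, but not on the trajectory, the iteration or $\varepsilon$.

Call a *system* any box $Z$ with non-empty interior, together with a symmetric positive definite $P$ and an affine map $F$ with skew-symmetric linear part $M$. Condition (3) defines a firmly non-expansive step map, which we require to have a fixed point. The map is piecewise affine: once the coordinates at bounds are specified, the others solve a linear system with a principal submatrix of $P+M$. The convergence statements of Section 3, including (4), apply unchanged.

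A system is *homogeneous* if $F(z)=Mz$ and $Z$ is a product of lines and half-lines ending at zero. We then write $\Phi$ for its step map.

A trajectory is *settled from $k_0$* if every step (3) taken from $z^{k_0}$ onwards, including the steps inside each period, satisfies:

- $z_j^+=z_j^\infty$ whenever $z_j^\infty$ is at a bound;
- $\nu_j=0$ whenever $F_j(z^\infty)=0$.

**Lemma 1.** *Under Assumption 1, all trajectories starting in a given bounded set are settled from a common index $k_0$.*

### A.1 Homogeneous systems

Consider a homogeneous system in dimension $d$. After sign changes, its half-lines are copies of $[0,\infty)$, indexed by a set $D$. Put $B=(P+M)^{-1}P$. A step is then
$$\Phi h=B(h+P^{-1}\nu),$$
where $\nu\ge0$ is supported on $D$. Define
$$V=\{v:(B^iv)_D=0\text{ for all }i\ge0\},$$
and let $W$ be its $P$-orthogonal complement.

The space $V$ is invariant under $B$, hence under $B^{-1}=I+P^{-1}M$. Since $P^{-1}M$ is skew-adjoint in the $P$-inner product, $W$ is invariant under $P^{-1}M$ and $B$ as well. Also $P^{-1}\nu\in W$, because $\nu^\top v=0$ for $v\in V$. Therefore
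$$\Phi(W)\subseteq W,\qquad \Phi(w+v)=\Phi w+Bv\quad(w\in W,\ v\in V), \tag{11}$$
and the steps from $w+v$ and $w$ have the same $\nu$.

Hoffman's bound and homogeneity give $\operatorname{dist}(h,\operatorname{Fix}\Phi)\le C\|h-\Phi h\|$ for all $h$. By firm non-expansiveness, this distance contracts by a factor $\rho<1$ at each step. With $\Phi^\infty=\lim_k\Phi^k$, inequality (4) gives
$$\|\Phi^kh-\Phi^\infty h\|\le2\rho^k\|h\|. \tag{12}$$

The case $L=1$ of the next lemma is a version of the generating-function argument of Liu, Lu and Ge (2026). The use of tail sums follows the classical stability argument of Datko (1970).

**Lemma 2.** *Let $L=1$ or let $L$ be sufficiently large. If $w\in W$ and $\Theta^kw\to0$, then $\Phi w=0$.*

*Proof.* First let $L=1$. Put $h_k=\Phi^kw$, so that $(P+M)h_k=Ph_{k-1}+\nu_k$. For $k\ge1$ define
$$b_k=\sum_{j\in D}(h_{k,j}+\nu_{k,j}),$$
a sum of non-negative terms. By the Cayley–Hamilton theorem, $h\mapsto\sum_{i=0}^{d-1}|(B^ih)_D|$ is a norm on $W$. Moreover, $B^ih_k-h_{k+i}$ is a fixed linear function of $\nu_{k+1},\dots,\nu_{k+i}$. Hence
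$$\|h_k\|\le C\sum_{i=0}^{d-1}b_{k+i}\qquad(k\ge1). \tag{13}$$

Let $t_\star$ be the radius of convergence of $\sum_k t^k\|h_k\|$. By (12), $t_\star>1$. For $1<t<t_\star$ and $n\ge0$, put
$$\hat h=\sum_{k\ge1}t^kh_{n+k},\qquad\hat\nu=\sum_{k\ge1}t^k\nu_{n+k}.$$
Summing the recursion gives $(P+M)\hat h=tP(h_n+\hat h)+\hat\nu$. Multiply by $\hat h^\top$, and use $\hat h^\top M\hat h=0$ and $\hat h^\top\hat\nu\ge0$. This yields
$$\|\hat h\|\le\frac t{t-1}\|h_n\|. \tag{14}$$
The summed recursion now gives $|\hat\nu|\le Ct^2\|h_n\|/(t-1)$. Since $\sum_{k\ge1}t^kb_{n+k}=\sum_{j\in D}(\hat h_j+\hat\nu_j)$, inequality (13) implies
$$\sum_{k\ge1}t^k\|h_{n+k}\|\le\frac{Ct^2}{t-1}\|h_n\|, \tag{15}$$
with $C$ independent of $t$ and $n$.

Suppose that $t_\star<\infty$. By monotone convergence, (15) holds at $t=t_\star$. The tails $Q_n=\sum_{k\ge n}t_\star^k\|h_k\|$ are then finite and satisfy $Q_{n+1}\le C'(Q_n-Q_{n+1})$ for some $C'$. They therefore decay geometrically, which contradicts the definition of $t_\star$.

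Thus $t_\star=\infty$. Take $n=0$ and let $t\to\infty$. Inequality (15) forces $h_k=0$ for $k\ge2$. Then $\hat h=th_1$, and (14) forces $h_1=0$.

Now let $L$ be large. The cone $\Phi(W)$ is a finite union of polyhedra, so it is closed. The map $\Phi^\infty$ is non-expansive and positively homogeneous, and we have just shown that it vanishes on $\Phi(W)$ only at zero. Hence there is $\eta>0$ with $\|\Phi^\infty u\|\ge\eta\|u\|$ on $\Phi(W)$.

Let $u=\Phi w$. Since $\Phi^\infty u$ is a fixed point of $\Theta$ and $\Theta^kw\to0$, (12) gives
$$\eta\|u\|\le\|\Phi^\infty u\|\le\|\Theta w-\Phi^\infty u\|\le\frac{2\|u\|}{L(1-\rho)}.$$
If $L>2/(\eta(1-\rho))$, then $u=0$. ∎

Only finitely many homogeneous systems can be formed from corresponding principal submatrices of the original $P$ and $M$. We choose $L_0$ so that Lemma 2 holds for all of them whenever $L\ge L_0$.

### A.2 Proof of Lemma 1

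*Local reduction.* Let $z^\star$ be a fixed point of a system, and put $I=\{j:F_j(z^\star)=0\}$. Its *tangent system* has coordinates $I$ and matrices $P_{II},M_{II}$. Its sides are the tangent cones at $z^\star$ of the corresponding sides of $Z$. It is homogeneous, with one half-line for each $j\in I$ at which $z_j^\star$ is at a bound.

Let $U$ be a small open $P$-ball about $z^\star$. It is invariant under steps and averaging. Choose it so that it meets no bound that is inactive at $z^\star$. By continuity, we may also require that for $j\notin I$ both $F_j$ and $\nu_j$ have the sign of $F_j(z^\star)$ throughout $U$.

Every step from $U$ then sets the coordinates outside $I$ to those of $z^\star$. After one iteration, (3) shows that $(z-z^\star)_I$ follows the tangent system, with the same $\nu_I$ and $F_I$.

Suppose that all trajectories of the tangent system are settled from a common index. Then the same holds on $U$. By continuity of $\Theta^k$, it also holds on a neighbourhood of any point whose limit is $z^\star$.

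*Homogeneous systems.* We show by induction on $|D|$ that all trajectories of each homogeneous system above are settled from a common index. If $D$ is empty, there are no bounds and $\nu=0$.

Otherwise, by (11), adding $v\in V$ to the starting point changes neither the $D$-coordinates nor the multipliers. It changes the limit by a fixed point in $V$, which lies in $\ker M$ because its multiplier is zero. It therefore suffices to consider $w\in W$.

If $\Theta w=0$, the trajectory is settled from index one. By homogeneity, it remains to treat starting points in the compact set
$$\Sigma=\Theta(W)\cap\{\|h\|=1\}.$$
Let $\Theta w\in\Sigma$ have limit $h^\star\in W$. Suppose that $h_D^\star=0$ and $(Mh^\star)_D=0$. Then $Mh^\star=0$, so $h^\star\in V\cap W=\{0\}$. Lemma 2 gives $\Phi w=0$ and hence $\Theta w=0$, a contradiction.

The tangent system at $h^\star$ thus has fewer than $|D|$ half-lines. By induction and the local reduction, each point of $\Sigma$ has a neighbourhood with a common index. A finite subcover completes the induction.

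Finally, apply the local reduction at the limit of each point in the closure of the given bounded set, and again take a finite subcover. ∎

## Appendix B. Proof of Theorem 2

For $z^\star,z'\in Z^\star$, all terms of the sums $F(z^\star)^\top(z'-z^\star)$ and $F(z')^\top(z^\star-z')$ are non-negative. The two sums add to zero, since $M$ is skew-symmetric. Each term therefore vanishes. In particular, each coordinate outside $J$ is at the same bound in all solutions.

Apply Lemma 1 to the support of $\mu$, and put $k_1=k_0+1$. From $z^{k_1}$ onwards, the coordinates outside $J$ equal their limits and $\nu_J=0$. Each PDHG step then transforms $e=(z-z^\infty)_J$ by
$$e_x^+=e_x+\tau K_J^\top e_y,\qquad e_y^+=e_y-\sigma K_J(2e_x^+-e_x).$$
The components in $\ker K_J$ and $\ker K_J^\top$ are constant and tend to zero, so they vanish.

Choose orthonormal singular vectors with $K_Jv_i=\omega_iu_i$, padded with zeros where needed. On the pair $(v_i^\top e_x,u_i^\top e_y)$, a step acts by
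$$\begin{pmatrix}1&\tau\omega_i\\-\sigma\omega_i&1-2\tau\sigma\omega_i^2\end{pmatrix}. \tag{16}$$
Its eigenvalues are the non-real numbers $\zeta,\bar\zeta$ of Section 4.2. Hence $\Theta$ acts on this plane by a matrix similar to $\gamma(\omega_i)$ times a rotation.

Define the amplitudes
$$A_i(z)=\bigl(v_i^\top(c-K^\top y^{k_1}),\ u_i^\top(Kx^{k_1}-q)\bigr). \tag{17}$$
They are piecewise affine in $z$, with finitely many pieces. They also equal $\omega_i(-u_i^\top e_y,\,v_i^\top e_x)$ at index $k_1$. By (4) and (5), for $f\in\{s,\sqrt R\}$,
$$f(z^k)\asymp\sum_i\gamma(\omega_i)^k|A_i(z)|\qquad(k\ge k_1),$$
uniformly on the support of $\mu$. After changing the constant, the lower bound also holds for $k<k_1$, because the distance to $Z^\star$ is non-increasing.

If all $A_i(z)$ vanish, put $\Lambda=\Xi=0$. Then $f(z^k)=0$ for $k\ge k_1$. Otherwise put
$$\Lambda=\max\{\lambda(\omega_i):A_i(z)\ne0\},\qquad A=\max\{|A_i(z)|:\lambda(\omega_i)=\Lambda\}.$$
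For a constant $C_1$ and all $k\ge0$,
$$C_1^{-1}Ae^{-k/\Lambda}\le f(z^k)\le C_1e^{-k/\Lambda}.$$
This proves (8), and hence (7), with $C_0$ large enough and
$$\Xi=\max_i\lambda(\omega_i)\cdot\max\{\log(C_1/A),0\}.$$

It remains to bound the tail of $\Xi$. Every affine function $g$ satisfies $\mu\{0<|g|\le\eta\}\le C_g\eta$. Indeed, on each polytope in Assumption 2, either $g$ is constant or this set lies in a slab of relative volume $O(\eta)$. Applying this to the finitely many affine pieces of the components of (17) gives $\mathbb P[\Lambda>0,\ A\le\eta]\le C\eta$. Thus $\Xi$ has an exponential tail. ∎

## Appendix C. Proofs of Theorems 3 and 4

**Proof of Theorem 3.** By (7), $T_0/\ell\to\mathbb E\Lambda$. As $\varepsilon$ decreases, $N$ does not decrease. By (6), neither do $T_p$ and $\inf_pT_p$.

Suppose first that $\mathbb P[\Lambda=0]>0$. Then (6) and (7) give
$$1\le T_p\le\frac1{p(1-p)^{C_0}\,\mathbb P[\Lambda=0]}.$$
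So $\inf_pT_p$ converges to a number in $[1,\infty)$, which proves (i). If $\Lambda=0$ almost surely, then $T_0$ is also monotone and bounded, and $S$ converges.

Now let $\lambda_->0$. Consider sequences $\varepsilon\downarrow0$ and $p\in(0,1)$ along which $p\ell\to a\in[0,\infty]$.

- If $0<a<\infty$, then $p\to0$ and $N/\ell\to\Lambda$. Bounded convergence in (6) gives $T_p/\ell\to H(a)$.
- If $a=0$, then $T_p\ge T_0(1-p)^{\lambda_+\ell+C_0}$. Hence $\liminf T_p/\ell\ge\mathbb E\Lambda=H(0^+)$.
- If $a=\infty$, splitting at $N-1=\lambda_-\ell/2$ and using the tail of $\Xi$ gives
$$\psi\le Ce^{-\ell/C}+e^{-p\lambda_-\ell/2}.$$
Both $\psi$ and $p\ell\psi$ tend to zero, so $T_p/\ell\to\infty$.

Every sequence has a subsequence of one of these types, and every $a\in(0,\infty)$ is realised by $p=a/\ell$. Therefore $\inf_pT_p/\ell\to\inf_aH(a)$. Finally, $H(a)\ge(e^{a\lambda_-}-1)/a\ge\lambda_-$. ∎

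**Proof of Theorem 4(i).** Put $m=\mathbb EN$ and $m(j)=\mathbb E[N-j\mid N>j]$. Theorem 3 of Koubaa and Mareček (2026) states that, when $m<\infty$,
$$T_p-T_0=\frac1\psi\sum_{j\ge1}p(1-p)^{j-1}\,\mathbb P[N>j]\,\bigl(m-m(j)\bigr).$$
For small $\varepsilon$ we have $\mathbb P[N>1]>0$. It thus suffices to show that $m(j)<m$ whenever $j\ge1$ and $\mathbb P[N>j]>0$.

Let $\Lambda=\lambda$ almost surely, and put $j_0=C_0+\mathbb E\Xi$. For $j>j_0$, (7) gives
$$m(j)\le\lambda\ell+C_0-j<\lambda\ell-\mathbb E\Xi\le m.$$
For $1\le j\le j_0$,
$$m(j)\le\frac{m-1}{1-\mathbb P[N\le j_0]},$$
which is less than $m$ as soon as $m\,\mathbb P[N\le j_0]<1$. This holds for small $\varepsilon$, because $m=O(\ell)$ while $\mathbb P[N\le j_0]\le\mathbb P[\Xi\ge\lambda\ell-j_0]$ decays exponentially in $\ell$. ∎

**Proof of Theorem 4(ii).** Fix one singular value decomposition for each submatrix of $K$.

A *schedule* specifies, for each coordinate in each of $kL$ steps, whether the projection is omitted or replaced by the assignment of a given finite bound. Under a schedule, $y^k$ is a polynomial in $(z,c,q,\tau,\sigma)$. At $\tau=\sigma=0$ it does not depend on $c$. Consequently, for each fixed $z$ and each of the chosen right singular vectors $v$,
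$$v^\top(c-K^\top y^k)$$
is a non-zero polynomial in $(c,q,\tau,\sigma)$. Its zero set is Lebesgue-null.

There are countably many choices of $k$, the schedule and $v$. By Fubini's theorem, for almost every $(c,q,\tau,\sigma)$, all these polynomials are non-zero at $\mu$-almost every $z$.

The actual trajectory follows some schedule, so the first component of each $A_i(z)$ in (17) is one of these polynomials. Hence all amplitudes are almost surely non-zero. If $r>0$, this gives $\Lambda=\max_i\lambda(\omega_i)$. If $r=0$, then $\Lambda=0$ and $N\le C_0$. ∎

## Appendix D. The examples

Here $L=1$. Call a point *symmetric* if $x_1=x_2$ and $y_1=y_2$. In both programmes, $\Psi$ preserves symmetry.

**Proof of Theorem 1(i).** For later use, multiply the three constraint rows of (1), with their right-hand sides, by $\alpha\in(0,2)$. The singular values of $K$ are then $2\alpha,\sqrt2\alpha,\sqrt2\alpha$, so $\tau=\sigma=\frac14$ is admissible. The solutions are
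$$x_1=x_2\in[0,\tfrac12],\quad x_3=0,\qquad y_1=y_2\in[0,\tfrac1{2\alpha}],\quad y_3=0 .$$
It follows that $J$ consists of $x_1,x_2,y_1,y_2$, and that
$$K_J=\alpha\begin{pmatrix}1&-1\\-1&1\end{pmatrix}.$$
Its only positive singular value is $2\alpha$, with antisymmetric singular vectors. By (17), $\Lambda=0$ whenever $z^1$ is symmetric.

Consider the step from $x=y=(0,0,1)$. The values of $x_1,x_2$ before projection are $-\alpha/4$. Also $x_3^+=3/4$, so the values of $y_1,y_2$ before projection are $-\alpha/8$. All four values remain negative on a neighbourhood of this point. There $z^1$ is symmetric and $\Lambda=0$.

Next take a small $P$-ball about the solution $x=(\frac14,\frac14,0)$, $y=(\frac1{4\alpha},\frac1{4\alpha},0)$. The ball is invariant, and the coordinates in $J$ are positive throughout it. The pair $(x_1-x_2,\,y_1-y_2)$ therefore evolves by the invertible matrix (16). A non-symmetric starting point in the ball never reaches a solution, so it has $\Lambda=\lambda(2\alpha)$.

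For $\alpha=1$, both neighbourhoods meet $[0,1]^6$ in sets of positive volume. The claims follow from (7) and Theorem 3(i). ∎

**Proof of Proposition 1.** As $\alpha$ ranges over $(0,2)$, the value $\lambda(2\alpha)=-2/\log(1-\alpha^2/4)$ ranges over $(0,\infty)$.

For each $\alpha$, the preceding proof gives two axis-parallel cubes of equal size in $Z=[0,\infty)^6$. On one $\Lambda=0$, and on the other $\Lambda=\lambda(2\alpha)$ almost everywhere. Translate the first cube to the second along a segment. The fraction of its volume on which $\Lambda>0$ varies continuously, so it takes every value in $[0,1]$. This already realises the point mass at zero.

Otherwise let $\Lambda'$ have the prescribed law, with positive atoms $\lambda_1<\dots<\lambda_n$. Choose a block and a cube for each $i$, so that its time constant is $\lambda_i$ with probability
$$\mathbb P[\Lambda'=\lambda_i]\big/\mathbb P[\Lambda'\le\lambda_i]$$
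and zero otherwise. Take the direct sum of the blocks and the product of the cubes. PDHG acts separately on the blocks, so $\Lambda$ is the maximum of their independent time constants. The product of their distribution functions telescopes to that of $\Lambda'$. ∎

**Proof of Theorem 1(ii).** The point $z^\star=(1,1,1,1)$ is interior to $Z$ and has $F(z^\star)=0$. By the first paragraph of Appendix B, $J$ contains all coordinates. Since $K$ is invertible, $z^\star$ is the only solution.

The singular values are $1$, with symmetric singular vectors, and $1/\kappa$, with antisymmetric ones. Their time constants satisfy
$$6\le\lambda(1)<7,\qquad 6\kappa^2\le\lambda(1/\kappa)\le8\kappa^2 .$$
If $\Psi z=z^\star$, then $\nu=0$ in (3), so $z=z^\star$. Hence $\Lambda>0$ almost surely.

Let $x\in[\frac{19}4,5]^2$ and $y\in[\frac32,2]^2$. Since $K$ is doubly stochastic, we have componentwise
$$x+\tfrac12(K^\top y-\mathbf 1)\ge5,\qquad y+\tfrac12\bigl(\mathbf 1-K(10\cdot\mathbf 1-x)\bigr)\le0 .$$
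Thus $z^1=(5,5,0,0)$ is symmetric, and $\Lambda=\lambda(1)$. This event has probability $1/40000$.

The eigenvalues of $P$ lie in $[1,3]$. If $|z-z^\star|\le\frac12$, all iterates stay within Euclidean distance $\sqrt3/2<1$ of $z^\star$, and no projection acts. For almost every such $z$, (16) gives $\Lambda=\lambda(1/\kappa)$. This ball has probability $\pi^2/20000>1/2500$.

Therefore $6\kappa^2/2500\le\mathbb E\Lambda\le8\kappa^2$ and $6\le\inf_aH(a)\le H(1)\le40000e^7$. Formula (9) completes the proof. ∎

## Appendix E. Proofs for Section 5

An *epoch* is the part of a run that follows one draw from $\mu$, up to the next restart or termination.

**Proof of Theorem 5.** Let $\Lambda_i,\Xi_i$ belong to the successive draws $i=0,1,\dots$. Each epoch takes at least one iteration. If epoch $i$ succeeds, the total count is therefore at least
$$i+\Lambda_i\ell-\Xi_i\ \ge\ \Lambda_i\ell-\sum_{j\ge0}\max\{\Xi_j-j,0\}. \tag{18}$$
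The last sum has finite expectation, because $\Xi$ has an exponential tail. Since $\Lambda_i\ge\lambda_-$ almost surely, the lower bound follows.

For the upper bound, let $\ell>1$ and put $\theta=\sqrt\ell$ and $\varrho=\sqrt{(\log\ell)/\ell}$. Let $G$ count the indices $1\le k<N$ with $R(z^k)>\beta$ along the restart-free trajectory. Since $\theta\le\ell$, (8) gives
$$\Lambda\theta-\Xi-1\le G\le\Lambda\theta+C_0 .$$
Given its starting point, an epoch succeeds with probability $e^{-\varrho G}$. Its overall success probability satisfies
$$\chi:=\mathbb Ee^{-\varrho G}\ge C^{-1}e^{-\varrho\lambda_-\theta}.$$

By (8), a failed epoch takes at most $\lambda_+\theta+C_0$ iterations. A successful one takes $N\le\Lambda\ell+C_0$. The epochs are independent and identically distributed, so Wald's identity yields
$$T_\pi\le\lambda_-\ell+C_0+\frac{\lambda_+\theta+C_0+\ell\,\mathbb E\bigl[(\Lambda-\lambda_-)e^{-\varrho G}\bigr]}{\chi}.$$

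Choose $\Delta>0$ so that $\Lambda$ has no value in $(\lambda_-,\lambda_-+\Delta)$. The last expectation is at most
$$\lambda_+e^{-\varrho(\lambda_-+\Delta)\theta}\,\mathbb Ee^{\varrho(\Xi+1)},$$
and its final factor stays bounded as $\varrho\to0$. Since $\varrho\theta=\sqrt{\log\ell}$,
$$T_\pi\le\lambda_-\ell+O\Bigl(\sqrt\ell\,e^{\lambda_-\sqrt{\log\ell}}+\ell\,e^{-\Delta\sqrt{\log\ell}}\Bigr)=\lambda_-\ell+o(\ell).\qquad∎$$

**Proof of Proposition 2.** The first claim follows from Theorem 5, since $\lambda_-=\lambda(1)<7$.

All iterates lie within Euclidean distance $8\sqrt3$ of $z^\star$. Let $\beta_0$ be the minimum of $R$ over the symmetric points of the boundary of $Z$ in this range. It is positive by compactness. It does not depend on $\kappa$, because the action of $\Psi$ on symmetric points does not.

*Case $\beta\ge\beta_0/2$.* Along every trajectory,
$$R(z^k)\le2\|z^k-z^\star\|^2\le6|z-z^\star|^2.$$
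A run that starts with $|z-z^\star|<\min\{\frac12,\sqrt{\beta_0/12}\}$ is therefore never restarted. By Appendix D, it almost surely has $\Lambda=\lambda(1/\kappa)$. The probability $\eta$ of this ball is an absolute constant, and (7) gives $T_\pi\ge6\eta\kappa^2\ell-\mathbb E\Xi$.

*Case $\beta<\beta_0/2$.* Let $z$ be a non-symmetric point with $\Lambda=\lambda(1)$. Its antisymmetric amplitude (17) vanishes, so there is a first index $k\ge1$ at which $z^k$ is symmetric. An unprojected step acts invertibly on the antisymmetric component. Some projection must therefore act at step $k$, so $z^k$ lies on the boundary of $Z$ and $R(z^k)\ge\beta_0>\beta$.

For $i\le k$ we also have $\|z^i-z^\star\|\ge\|z^k-z^\star\|\ge1$. By (5), for all sufficiently small $\varepsilon$, uniformly in $z$, the run cannot have terminated by index $k$. This epoch is therefore abandoned.

Symmetric starting points have probability zero. Hence a successful epoch almost surely has $\Lambda=\lambda(1/\kappa)$, and (18) gives $T_\pi\ge6\kappa^2\ell-C$.

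Both bounds are uniform in $\beta$. Dividing by $\ell$ and letting $\varepsilon\downarrow0$ completes the proof. ∎
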